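# A Local Characterization of Lattice Conditional Independence Models among Mixed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersson, Madigan, Perlman, and Triggs used forbidden subgraphs of the essential graph to characterize the acyclic digraphs (ADGs) that are Markov equivalent to a lattice conditional independence (LCI) model. Here the ADG is replaced by an *arbitrary* graph with directed, undirected, and bidirected edges, in which cycles, hidden variables, and selection are allowed. Such a graph determines an LCI model if and only if it avoids three configurations on at most four observed vertices. If the dotted lines of Lauritzen and Sadeghi are also admitted, one more configuration suffices, provided that all vertices are observed and every missing edge represents an independence. Without this proviso the problem is coNP-hard. For ADGs, chain graphs, and maximal ancestral graphs, recognition of LCI models is equivalent, under *linear-time* reductions, to testing an ADG for transitivity.

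## 1. Introduction: LCI Models and Mixed Graphs.

The LCI models of Andersson and Perlman (1993) permit explicit likelihood inference for non-monotone missing data and for non-nested regressions. Andersson, Madigan, Perlman, and Triggs [AMPT] (1997) identified them with the Markov models of transitive ADGs (TADGs). Their main result, Theorem 6.1, says that an ADG is Markov equivalent to a TADG exactly when its essential graph avoids five induced subgraphs. For $n$ vertices and $m$ edges, they construct the essential graph in $O(mn^4)$ operations (Chickering (1995) has a faster method) and search it in $O(n^4)$.

Models with confounding, selection, or feedback require larger classes of graphs. Lauritzen and Sadeghi [LS] (2018) brought most of these under a single separation criterion with four types of edges. Markov equivalence has been characterized within several subclasses: chain graphs (Frydenberg (1990), Andersson, Madigan, and Perlman (2001)), cyclic digraphs (Richardson (1996)), ancestral graphs (Ali *et al* (2009)), and the separable graphs with three edge types (Meek and Sadeghi (2026)). Sadeghi (2011) studied when a maximal ancestral graph is equivalent to an ADG. Closer to LCI models, Castelo and Siebes (2003) described the moral TADG models, and Draisma and Zwiernik (2015) computed the linear symmetry groups of normal ADG models, by a method that avoids the essential graph.

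This paper answers two questions. *Which mixed graphs determine LCI models, and how fast can they be recognized?* Call a graph *separable* if all its vertices are observed and any two that are not joined by an edge can be separated. The answers, in terms of the configurations (α)–(δ) of Theorem 4.1, are as follows.

| Graphs | Forbidden configurations | Recognition |
|---|---|---|
| separable, no dotted lines | (α)–(γ) | $O(n+m)$ plus one transitivity test |
| separable | (α)–(δ) | $O(n+m)$ plus one transitivity test |
| no dotted lines | (α)–(γ) | polynomial time |
| unrestricted | (α)–(δ) do not suffice | coNP-hard |

The ADGs of [AMPT] belong to the first row. Even for them, the transitivity test cannot be avoided (Theorem 5.1).

In place of the essential graph we use a *forcing digraph*, defined in Section 2. It combines Gallai's (1967) idea of forced orientations with the familiar classification of unshielded triples by their separating sets (cf. Richardson (1996) for the cyclic case). Section 3 shows that agreement with a TADG on triples implies agreement on all separations. The characterization follows in Section 4, the algorithms in Section 5, and the negative results in Section 6. Terminology for walks is collected in the Appendix and is used throughout.

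## 2. Markov Models Determined by Mixed Graphs; the Forcing Digraph.

Each vertex of a graph $G$ is *observed*, *hidden*, or *selected*. Let $V$ be the set of observed vertices and $S$ the set of selected ones. A walk is *open given* $C\subseteq V$ if all its collider sections meet $C\cup S$ and none of its other sections do. For disjoint $A,B,C\subseteq V$, the *separation* $A\perp B\mid C$ holds in $G$ if no walk from $A$ to $B$ is open given $C$. For ADGs this is d-separation.

**Definition 2.1.** Let $\boldsymbol X=\times(\boldsymbol X_v\mid v\in V)$ be a product of standard Borel spaces, each with at least two points. The model $\mathbf M_{\boldsymbol X}(G)$ consists of the distributions on $\boldsymbol X$ under which every separation of $G$ is a conditional independence.

Thus only independence constraints are imposed, even when there are hidden vertices. Following Theorem 4.1 of [AMPT], an *LCI model* on $\boldsymbol X$ is a model $\mathbf M_{\boldsymbol X}(T)$ with $T$ a TADG on $V$. Its lattice is the ring of ancestral sets of $T$.

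We use three published results about separation.

* **(Q1)** Separation in any graph satisfies the semigraphoid axioms and the intersection axiom ([LS], Theorem 1). These axioms survive restriction to $V$ and the addition of $S$ to every conditioning set.
* **(Q2)** Let $v_1,\dots,v_n$ be a well-numbering (topological ordering) of an ADG. A semigraphoid that contains all statements $v_k\perp\{v_1,\dots,v_{k-1}\}\setminus\mathrm{pa}(v_k)\mid\mathrm{pa}(v_k)$ contains every separation of the ADG (Verma and Pearl (1988)).
* **(Q3)** Every ADG admits a binary distribution whose conditional independences are exactly its separations (Meek (1995)).

A *separator* of distinct $a,b\in V$ is a set $C$ with $a\perp b\mid C$. If there is none, $a$ and $b$ are *linked*, written $a\sim b$. Observed vertices joined by an edge are linked. In a separable graph the converse also holds. ADGs, maximal ancestral graphs, and chain graphs under the LWF, AMP, and multivariate regression interpretations are all separable.

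**Definition 2.2.** A *triple* $(a,b,c)$ consists of distinct observed vertices with $a\sim b\sim c$ and $a\not\sim c$. It is identified with $(c,b,a)$. It is a *peak* if some separator of $a,c$ omits $b$, and a *valley* if some separator of $a,c$ contains $b$. The *forcing digraph* $F(G)$ on $V$ has arrows $a\rightsquigarrow b$ and $c\rightsquigarrow b$ for each peak $(a,b,c)$, and $b\rightsquigarrow a$ and $b\rightsquigarrow c$ for each valley $(a,b,c)$.

Every triple has at least one of the two types. The next two lemmas show how to determine them.

**Lemma 2.1.** Let $G$ be separable, and take any two-edge walk along a triple $(a,b,c)$. If $b$ is a collider on this walk, the triple is a peak only. Otherwise it is a valley only.

**Proof.** In the first case the walk is open whenever $b\in C$, and in the second whenever $b\notin C$. ∎

**Lemma 2.2.** Suppose that $G$ has no dotted lines.

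(i) Let $a=y_0,y_1,\dots,y_k=b$ be observed vertices in $\mathrm{An}(\{a,b\}\cup C)\setminus C$, with $a\ne b$. If consecutive ones are joined by walks open given $C$, then so are $a$ and $b$.

(ii) For $U\subseteq V\setminus\{a,c\}$, some separator of $a,c$ contains $U$ if and only if
$$C_U:=\big(V\cap\mathrm{An}(\{a,c\}\cup U)\big)\setminus\{a,c\}$$
is a separator.

(iii) A triple $(a,b,c)$ is a peak if and only if $b\notin\mathrm{An}(\{a,c\})$.

**Proof.** (i) Concatenate the walks. Each merged section avoids $C\cup S$. It contains some $y_i$, so it lies in $\mathrm{An}(\{a,b\}\cup C)$. Now apply Lemma A.1(ii).

(ii) "If" is clear. Conversely, suppose that a walk from $a$ to $c$ is open given $C_U$. By Lemma A.1(i) it lies in $\mathrm{An}(\{a,c\}\cup U)$, so its non-collider sections contain only $a$, $c$, and hidden vertices. By Lemma A.1(ii), no $C\supseteq U$ is a separator.

(iii) If $b\notin\mathrm{An}(\{a,c\})$, the separator $C_\emptyset$ omits $b$. Otherwise (i), applied to $a,b,c$, shows that no separator omits $b$. ∎

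## 3. Markov Equivalence to a Transitive Acyclic Digraph.

We regard a TADG $T$ as a partial order and write $a<b$ for $a\to b\in T$. Write $x\parallel y$ if $x,y$ are distinct and incomparable, and let $U(x,y)$ be the set of their common upper bounds. When $x\parallel y$, a vertex comparable with both is a common upper bound or a common lower bound.

**Definition 3.1.** A TADG $T$ on $V$ *fits* $G$ if its adjacent pairs are exactly the linked pairs of $G$ and it contains every arrow of $F(G)$.

If $T$ fits $G$, Definition 2.2 gives:

(3.1) *For $x\parallel y$, each separator of $x,y$ in $G$ contains all their common lower bounds and none of their common upper bounds.*

**Proposition 3.1.** Let $G$ be any graph and $T$ a TADG. If $\mathbf M_{\boldsymbol X}(G)=\mathbf M_{\boldsymbol X}(T)$ for some $\boldsymbol X$, then every separation of $G$ holds in $T$, and $T$ fits $G$.

**Proof.** The first assertion follows from (Q3). It implies that pairs adjacent in $T$ are linked in $G$. Conversely, let $a\sim b$. Let $X_a$ and $X_b$ record the same fair coin, and let all other variables be constant. This distribution lies in $\mathbf M_{\boldsymbol X}(G)$, hence in $\mathbf M_{\boldsymbol X}(T)$, so $a$ and $b$ are adjacent in $T$.

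It follows that peaks and valleys of $G$ are peaks and valleys of $T$. By Lemma 2.1 and transitivity, they appear in $T$ as $a\to b\leftarrow c$ and $a\leftarrow b\to c$, respectively. ∎

**Theorem 3.1.** If $T$ fits $G$, then every separation of $T$ holds in $G$. If, in addition, $G$ is separable or has no dotted lines, then $G$ and $T$ have the same separations.

The proof requires two lemmas, in both of which $T$ fits $G$.

**Lemma 3.1.** Let $x\parallel y$ and $u\in U(x,y)$. If $v\in V$ is joined to $u$ by a walk of lines that avoids $S$, then $v\in U(x,y)$.

**Proof.** By induction along the walk, we may assume that $v\neq u$ and that all its inner vertices are hidden. Call this walk $\lambda$. It shows that $u\sim v$.

Let $K$ separate $x,y$. Then $u\notin K$ by (3.1), so there are walks from $x$ to $u$ and from $u$ to $y$ that are open given $K$. If $v=y$, the first of these followed by $\lambda$ is open, which is impossible. Thus $v\ne y$, and likewise $v\neq x$.

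If $v\parallel x$, then $v<u$, so $u\in U(x,v)$. The preceding paragraph, applied to the pair $x,v$, excludes this. Hence $v$ is comparable with $x$, and likewise with $y$.

Suppose that $v$ is a common lower bound, so that $v\in K$. Concatenate the two open walks. The merged section avoids $K\cup S$, and it must be a collider because $K$ is a separator. Inserting $\lambda$ and its reverse at $u$ puts $v$ into this section and opens the walk, a contradiction. ∎

Let $\Gamma\subseteq V$ be ancestral in $T$. A *$\Gamma$-walk* is a walk between observed vertices whose collider sections meet $\Gamma\cup S$, and whose other sections avoid $\Gamma\cup S$ except possibly at the first and last positions of the walk. It has *stops* of two kinds:

* a *plain stop* is an inner occurrence of an observed vertex in a non-collider section; this vertex is outside $\Gamma$;
* a *collider stop* is a collider section that avoids $S$; it contains a vertex of $\Gamma$.

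If the endpoints are incomparable, a *witness* is a plain stop below both endpoints, or a collider stop containing a vertex above both. In the latter case *every* observed vertex of the stop is above both, by Lemma 3.1.

**Lemma 3.2.** Every $\Gamma$-walk with endpoints $x\parallel y$ has a witness.

**Proof.** We use induction on the length. For any stop, let $p$ and $q$ be the first and last occurrences of observed vertices in it. The subwalks from $x$ to $p$ and from $q$ to $y$ are shorter $\Gamma$-walks, and their stops are stops of the whole walk.

*Case 1: some stop has $p\parallel x$ or $q\parallel y$.* By symmetry assume $p\parallel x$, and take a witness of the subwalk from $x$ to $p$.

Suppose that it is a plain stop $u$, so that $u<x$ and $u\notin\Gamma$. If $u<y$ we are done. Otherwise $u\parallel y$, since $y\le u$ would give $y<x$. The subwalk from $u$ to $y$ then has a witness. This is not a collider stop, because no vertex of $\Gamma$ lies above $u$. It is therefore a plain stop below $u$ and $y$, hence below $x$ and $y$.

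Suppose instead that it is a collider stop, and let $g$ be the last occurrence in it of a vertex of $\Gamma$. Then $g>x$. If $g>y$ we are done. Otherwise $g\parallel y$, and the subwalk from $g$ to $y$, a shorter $\Gamma$-walk, has a witness. This is not a plain stop, because every vertex below $g$ is in $\Gamma$. It is therefore a collider stop of the whole walk, with a vertex above $g$ and $y$, hence above $x$ and $y$.

*Case 2: for every stop, $p$ is equal or linked to $x$, and $q$ is equal or linked to $y$.* Suppose that there is no witness, and let $K$ separate $x,y$. Each plain stop is $x$, $y$, or a common upper bound. By (3.1), the non-collider sections therefore avoid $K\cup S$.

Let $\sigma$ be a collider stop. Consecutive observed vertices of $\sigma$ are equal or linked. Hence there is a sequence
$$x\sim z_1\sim\dots\sim z_r\sim z_{r+1}=y,\qquad z_1,\dots,z_r\in\sigma .$$
Choose $r\geq1$ minimal. If $r\ge2$, then $x\parallel z_2$ and $z_1\parallel z_3$. According as $z_1>z_2$ or $z_1<z_2$, we have $z_1\in U(x,z_2)$ or $z_2\in U(z_1,z_3)$. Lemma 3.1 then gives $z_2\in U(x,z_2)$ or $z_1\in U(z_1,z_3)$, both absurd. Thus $r=1$. Since $\sigma$ is not a witness, $z_1$ is a common lower bound of $x,y$, and so $z_1\in K$.

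Every collider section thus meets $K\cup S$. The walk is open given $K$, a contradiction. ∎

**Proof of Theorem 3.1.** Let $v_1,\dots,v_n$ be a well-numbering of $T$. Fix $j<k$ with $v_j\parallel v_k$, and put $\Gamma=\{v_1,\dots,v_k\}$. Suppose that some walk in $G$ from $v_j$ to $v_k$ is open given $\Gamma\setminus\{v_j,v_k\}$. A shortest one has no inner occurrence of an endpoint in a non-collider section, so it is a $\Gamma$-walk. It has no witness, since $\Gamma$ contains all vertices below $v_k$ and none above $v_k$. This contradicts Lemma 3.2.

Hence $v_k\perp v_j\mid\Gamma\setminus\{v_j,v_k\}$ in $G$ for all such $j$. By the intersection axiom in (Q1), $G$ satisfies the statements of (Q2) for $T$, and therefore all separations of $T$.

For the converse, suppose that $C$ does not separate $a,b$ in $T$. Take a shortest open walk $a=w_0,\dots,w_k=b$ in $T$. Neither $a$ nor $b$ is an inner vertex of it. No three consecutive vertices are monotone, since by transitivity the middle one could be skipped. The inner vertices are thus alternately local maxima, which are in $C$, and local minima, which are not.

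Moreover, $w_{i-1}\parallel w_{i+1}$ for $0<i<k$. Suppose, for example, that $w_i$ is a local maximum and $w_{i-1}\le w_{i+1}$. Then the arrow $w_{i-1}\to w_{i+2}$, or $w_{i-1}\to b$ if $i+1=k$, yields a shorter open walk. The other cases follow by reversing the walk or the inequalities. Since $T$ fits $G$, the triples at the local maxima are peaks only in $G$, and those at the local minima are valleys only.

If $G$ is separable, follow the same vertices along edges of $G$. By Lemma 2.1, each local maximum is a one-vertex collider section. By alternation and the same lemma, there are no other collider sections. The walk is therefore open given $C$.

If $G$ has no dotted lines, list $a$, the inner local minima, and $b$, in order. The two neighbors of an inner local minimum lie in $\{a,b\}\cup C$, so Lemma 2.2(iii) places it in $\mathrm{An}(\{a,b\}\cup C)$. Consecutive members of the list are linked, or else are incomparable with a common upper bound in $C$. By (3.1), $C$ does not separate them. By Lemma 2.2(i), $C$ does not separate $a,b$ in $G$. ∎

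## 4. The Characterization by Forbidden Configurations.

**Theorem 4.1.** Let $G$ be separable or have no dotted lines. The following are equivalent.

(i) $\mathbf M_{\boldsymbol X}(G)$ is an LCI model for some $\boldsymbol X$.

(ii) $G$ has the same separations as some TADG, so that $\mathbf M_{\boldsymbol X}(G)$ is an LCI model for every $\boldsymbol X$.

(iii) $F(G)$ is acyclic.

(iv) None of the following occurs in $G$:

* (α) a peak $(a,b,c)$ and a valley $(a,b,d)$, where possibly $c=d$;
* (β) two peaks $(a,b,c)$ and $(b,c,d)$;
* (γ) two valleys $(a,b,c)$ and $(b,c,d)$;
* (δ) a peak $(x,a,y)$ and a valley $(x,b,y)$, together with a peak $(a,b,c)$ or a valley $(b,a,c)$.

If $G$ has no dotted lines, (δ) may be omitted from (iv).

The last clause of (δ) says that $a\rightsquigarrow b$. As in [AMPT], the proof orients the edges by means of a numerical score. Here a single sort suffices.

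**The Sorting Algorithm.** For $v\in V$, let $\mu(v)$ be the number of peaks with middle vertex $v$ minus the number of valleys with middle vertex $v$. List $V$ by nondecreasing $\mu$, breaking ties arbitrarily. Direct each linked pair from the earlier vertex to the later one.

**Fact 1.** If (α)–(γ) do not occur, then $F(G)$ has no cycle of length two, and $a\rightsquigarrow b\rightsquigarrow c$ implies $a\sim c$.

**Proof.** An arrow $a\rightsquigarrow b$ comes from a peak $(a,b,\cdot)$ or a valley $(b,a,\cdot)$. The opposite arrow comes from a peak $(b,a,\cdot)$ or a valley $(a,b,\cdot)$. Each of the four combinations is one of (α)–(γ).

Now let $a\rightsquigarrow b\rightsquigarrow c$, so that $a\ne c$. If $a\not\sim c$, the triple $(a,b,c)$ gives $c\rightsquigarrow b$ or $b\rightsquigarrow a$, and so a cycle of length two. ∎

**Fact 2.** If (α)–(δ) do not occur, then $a\rightsquigarrow b$ implies $\mu(a)<\mu(b)$.

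**Proof.** If $(x,b,y)$ is a valley, then $(x,a,y)$ is a triple by Fact 1, and it is a valley because (δ) is excluded. Similarly, if $(x,a,y)$ is a peak, then so is $(x,b,y)$. Thus $a$ has at least as many valleys as $b$, and $b$ has at least as many peaks as $a$. The peak $(a,b,c)$ or valley $(b,a,c)$ that produces $a\rightsquigarrow b$ makes one of these inequalities strict. ∎

**Fact 3.** Every acyclic orientation of the linked pairs that contains $F(G)$ is transitive, and hence fits $G$.

**Proof.** Let $a\to b\to c$ in the orientation. If $a\not\sim c$, then $c\rightsquigarrow b$ or $b\rightsquigarrow a$, which is impossible. So $a\sim c$, and acyclicity gives $a\to c$. ∎

**Fact 4.** If $G$ has no dotted lines and (α)–(γ) do not occur, then (δ) does not occur.

**Proof.** We use Fact 1 and Lemma 2.2(iii) repeatedly. In (δ) we have $b\rightsquigarrow x\rightsquigarrow a$ and $b\rightsquigarrow y\rightsquigarrow a$. Also $b\in\mathrm{An}(\{x,y\})$ and $a\notin\mathrm{An}(\{x,y\})$.

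Suppose that $(b,a,c)$ is a valley. Then $a\rightsquigarrow c$, so $c$ is linked to $x$ and $y$. Since $b\rightsquigarrow x$, the triple $(b,x,c)$ is a peak, whence $c\rightsquigarrow x$. Therefore $(x,c,y)$ is not a peak, and $c\in\mathrm{An}(\{x,y\})$. This gives the contradiction $a\in\mathrm{An}(\{b,c\})\subseteq\mathrm{An}(\{x,y\})$.

Suppose that $(a,b,c)$ is a peak. Then $c\rightsquigarrow b$, so again $c$ is linked to $x$ and $y$. Since $x\rightsquigarrow a$ and $y\rightsquigarrow a$, neither $(a,x,c)$ nor $(a,y,c)$ is a peak. Hence $b\in\mathrm{An}(\{x,y\})\subseteq\mathrm{An}(\{a,c\})$, although $(a,b,c)$ is a peak. ∎

**Proof of Theorem 4.1.** Clearly (ii) implies (i), and (i) implies (iii) by Proposition 3.1. Each of (α)–(γ) produces a cycle of length two in $F(G)$, and (δ) produces one of length three. Thus (iii) implies (iv). Under (iv), Facts 2 and 3 show that the output of the Sorting Algorithm fits $G$, and Theorem 3.1 gives (ii). The final assertion is Fact 4. ∎

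**Corollary 4.1.** If the conditions of Theorem 4.1 hold, the TADGs equivalent to $G$ are exactly the possible outputs of the Sorting Algorithm. The relation "equal, or linked with the same score" partitions $V$ into classes $V_1,\dots,V_s$, and there are $\prod_i|V_i|!$ such TADGs.

**Proof.** We have seen that every output is equivalent to $G$. Conversely, an equivalent TADG $T$ fits $G$. If $a<b$ in $T$, then by transitivity each valley $(x,b,y)$ gives a valley $(x,a,y)$, and each peak $(x,a,y)$ gives a peak $(x,b,y)$. Thus $\mu(a)\le\mu(b)$, and $T$ is the output when ties are broken by a well-numbering of $T$.

By Fact 2, no triple has constant score, so the stated relation is transitive. The outputs correspond bijectively to the choices of a total order on each class. ∎

**Remark 4.1.** For an ADG, Lemma 2.1 identifies the peaks with the immoralities, and (β) is impossible. Theorem 4.1 then replaces the five subgraphs of the essential graph by two conditions on the ADG itself. For an undirected graph only (γ) is possible. It means an induced path or cycle on four vertices, so Corollary 6.1 of [AMPT] is recovered.

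**Remark 4.2.** Configuration (δ) is needed in general. Take
$$b\to x\leftarrow c,\qquad b\to y\leftarrow c,\qquad x\leftrightarrow a\leftrightarrow y,\qquad b\cdots a\cdots c .$$
This graph is separable, since $b\perp c\mid a$ and $x\perp y\mid\{b,c\}$. By Lemma 2.1, the arrows of $F(G)$ run from $\{x,y\}$ to $a$, from $a$ to $\{b,c\}$, and from $\{b,c\}$ to $\{x,y\}$. Thus (δ) occurs, but (α)–(γ) do not.

## 5. The Complexity of Recognizing LCI Models.

Graphs are given by adjacency lists, and time is measured on a random access machine.

**Theorem 5.1.** (i) Let $G$ be a separable graph with $n$ vertices and $m$ edges. In time $O(n+m)$ one can either conclude that $G$ does not determine an LCI model, or construct an ADG $T$ with at most $m$ arrows that is transitive and equivalent to $G$ whenever $G$ does determine one. The decision is completed by one transitivity test on $T$ and $O(n+m)$ further operations.

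(ii) Conversely, from an ADG $D$ one can construct in linear time an ADG $D^+$ that determines an LCI model if and only if $D$ is transitive.

**Proof.** (i) By Lemma 2.1, one edge for each linked pair suffices for reading the types of triples.

*Step 1: construct $T$.* Number the vertices. Let $N[v]$ be the sorted list consisting of $v$ and its neighbors, with pointers to the corresponding edges. A linked pair $a,b$ belongs to a triple exactly when $N[a]\ne N[b]$.

Build the prefix tree of these lists. To do so in linear time, take the vertices $c$ in increasing order, and move every $v\in N[c]$ from its current node to a child labeled $c$. If that child already exists, it is the node's most recently created child. After linear preprocessing, nearest common ancestors in a tree can be found in constant time (Harel and Tarjan (1984)). This gives the length of the common prefix of $N[a]$ and $N[b]$. If the lists differ, the smaller of their next entries (or the only one) belongs to exactly one list. It completes a triple containing $a,b$. Record the arrow between $a$ and $b$ that this triple forces.

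The recorded arrows belong to $F(G)$, and they comprise all of $F(G)$ if it is acyclic. Reject if they contain a cycle. Otherwise sort them topologically, and orient all linked pairs by this ordering to obtain $T$. If $G$ determines an LCI model, then $T$ fits $G$ by Theorem 4.1 and Fact 3, and is equivalent to $G$ by Theorem 3.1.

*Step 2: test transitivity.* Reject if $T$ is not transitive.

*Step 3: test whether $T$ fits $G$.* Every triple with middle vertex $v$ now has both ends among the parents of $v$ in $T$, or both among its children. The former triples must be colliders in $G$, and the latter must not. Call a neighbor a *head* if its edge in $G$ has an arrowhead at $v$, a *dot* if that edge is dotted, and a *tail* otherwise. The requirement is that each member of $Y$ be linked to every other member of $Z$, in the following three cases:

* $Z$ is the set of parents, and $Y$ is the set of tails in $Z$;
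* $Y=Z$ is the set of dots among the parents;
* $Z$ is the set of heads and dots among the children, and $Y$ is the set of heads in $Z$.

List $Z$ in the ordering from Step 1. Since $Y\subseteq Z$ and $T$ is transitive, it suffices to test each $z\in Z$ against the nearest member of $Y$ before it and the nearest after it. Over all $v$ this makes $O(m)$ adjacency queries. Bucket sorting produces the lists and answers all the queries in time $O(n+m)$. Accept exactly when every answer is positive. Theorem 3.1 shows that acceptance is correct.

(ii) For each vertex $v$ of $D$, add a vertex $v'$ with arrows to $v$ and to all children of $v$. If $D$ is transitive, so is the resulting ADG $D^+$. Otherwise $D$ has an induced subgraph $a\to b\to c$. In $D^+$, the triple $(a,b,c)$ is then a valley and $(a,b,b')$ is a peak, so (α) occurs. ∎

**Remark 5.1.** Known bounds for transitivity therefore transfer in both directions.

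* One matrix product tests transitivity. Recognition thus takes time $n^{\omega+o(1)}$, where $\omega<2.38$ is the exponent of matrix multiplication.
* An ADG is transitive exactly when its skeleton has $\sum_v\mathrm{indeg}(v)\,\mathrm{outdeg}(v)$ triangles. Triangles can be listed in time $O(n+m^{3/2})$, and in linear time for planar graphs (Chiba and Nishizeki (1985)). Recognition has the same bounds.
* Recognition is at least as hard as triangle detection, by a standard reduction. Take three copies of the vertices of an undirected graph. Put $u_1\to v_2$ and $u_2\to v_3$ if $u,v$ are adjacent, and $u_1\to v_3$ otherwise, including when $u=v$. The result is transitive exactly when the graph has no triangle.

**Theorem 5.2.** Let $G$ have no dotted lines, $n$ observed vertices, and $M$ vertices and edges in total. In time $O(n^3M)$ one can decide whether $G$ determines an LCI model and, if so, construct an equivalent TADG.

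**Proof.** A separation can be tested by a search in time $O(M)$. A state of the search records the current vertex, how its section was entered, and whether that section has met $C\cup S$. By Lemma 2.2(ii) and (iii), $O(n^3)$ searches determine all linked pairs, peaks, and valleys. Now check that $F(G)$ is acyclic and apply the Sorting Algorithm. ∎

## 6. Non-separable Graphs with Dotted Lines.

The hypothesis of Theorem 4.1 cannot be dropped.

**Example 6.1.** Let $G$ have the edges
$$1\to2,\quad 2\to3,\quad 2\cdots3,\quad 2\leftrightarrow4,\quad 3\cdots4,\quad 4\to5,\quad 4\cdots5,\quad 5\cdots6 .$$
Whatever the conditioning set $C$, one walk in each of the following pairs is open:

* $1\to2\to3$ and $1\to2\cdots3$;
* $4\to5\cdots6$ and $4\cdots5\cdots6$;
* $3\leftarrow2\leftrightarrow4$ and $3\cdots2\leftrightarrow4$.

A walk that reaches $4$ along $2\leftrightarrow4$ can always be continued to $5$. On the other hand, $1\perp\{4,5,6\}\mid\emptyset$ and $\{2,3\}\perp6\mid\{4,5\}$. The linked pairs are therefore the comparable pairs of the order $T$ generated by $1<2<3$, $4<5<2$, and $5<6$.

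If $C$ meets $\{2,3\}$, then $1\to2\leftrightarrow4$ or $1\to2\to3\leftarrow2\leftrightarrow4$ is open, so $C$ separates $1$ from neither $4$ nor $5$. If $4\notin C$, both $2$ and $3$ reach $6$ through $3\cdots4$. If $4\in C$ and $5\notin C$, both reach $6$ through $2\leftrightarrow4\cdots5\cdots6$. Thus $T$ fits $G$, and $F(G)$ is acyclic.

However, $1\perp6\mid\{2,3\}$ in $G$. Indeed, a walk from $1$ can proceed only by $1\to2\cdots3\leftarrow2$ or by $1\to2\leftrightarrow4\to5$, and both are then blocked. Every TADG that fits $G$ contains the walk $1\to2\leftarrow4\to6$, which is open given $\{2,3\}$. By Proposition 3.1, $G$ does not determine an LCI model.

Unless P = NP, no other efficient criterion exists for unrestricted graphs.

**Theorem 6.1.** Deciding whether a graph with arrows, arcs, and dotted lines determines an LCI model is coNP-hard, even if all vertices are observed.

**Proof.** Let $\varphi$ be a formula in conjunctive normal form with nonempty clauses. Include among its variables one, $z$, that occurs in no clause. For each literal $\ell$, form a block $B_\ell$ with vertices $r_\ell,s_\ell,t_\ell,g_\ell$, and a further vertex $h_{j\ell}$ for each clause $j$ containing $\ell$. Add two vertices $a,b$ and the following edges:

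* arrows in both directions between any two vertices of a block;
* arcs $a\leftrightarrow s_\ell$ and $t_\ell\leftrightarrow b$, and $r_\ell\leftrightarrow r_k$ for $\ell\ne k$;
* arcs $a\leftrightarrow g_x\leftrightarrow g_{\neg x}\leftrightarrow b$ for each variable $x$;
* for each clause $j$, a dotted path from $a$ to $b$ whose inner vertices are the $h_{j\ell}$.

We apply Lemma A.1(ii) to the subgraph without dotted lines. In the walks below, an arrow is omitted if its ends coincide. For $u\in B_\ell$ and $v\in B_k$ with $k\neq\ell$, the walks
$$u\to r_\ell\leftrightarrow r_k\leftarrow v,\qquad u\to s_\ell\leftrightarrow a,\qquad u\to t_\ell\leftrightarrow b$$
show that all pairs other than $a,b$ are linked. If $C$ meets $B_\ell$ and omits some $v\in B_\ell$, the walk $a\leftrightarrow s_\ell\leftarrow v\to t_\ell\leftrightarrow b$ shows that $C$ does not separate $a,b$. Every separator thus has the form $C=\bigcup(B_\ell\mid\ell\in L)$ for a set $L$ of literals.

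For such $C$, consider a shortest open walk from $a$ to $b$. All its inner vertices lie in blocks. Suppose that it uses an arrow. The tail of that arrow is a non-collider, so its block avoids $C$. The head is then also a non-collider, so its other edge on the walk is an arrow pointing away from it. Repeating this argument, the walk never leaves the block in that direction, which is impossible.

No inner vertex meets both an arc and a dotted line. Hence the walk consists either of arcs, with inner vertices in $C$, or of dotted lines, with inner vertices outside $C$. It follows that $C$ separates $a,b$ exactly when $L$ contains no complementary pair and meets every clause.

If $\varphi$ is unsatisfiable, all pairs are linked, and the model is that of a complete ADG, which is transitive. If $\varphi$ is satisfiable, choose such an $L$ containing neither $z$ nor $\neg z$. Both $L$ and $L\cup\{z\}$ give separators, so $(a,r_z,b)$ is both a peak and a valley. By Proposition 3.1, the model is not an LCI model. ∎

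## Appendix: Graphs and Walks.

We follow [LS]. A *graph* is finite and has no loops. Its edges are *lines* $u-v$, *arrows* $u\to v$, *arcs* $u\leftrightarrow v$, and *dotted lines* $u\cdots v$. The last type represents the undirected edges of AMP chain graphs, and "line" alone never means a dotted line. Cycles are allowed. Two vertices may be joined by several edges that differ in type or direction.

A *walk* may repeat vertices and edges. Its *sections* are its maximal subwalks consisting of lines; a section may be a single occurrence of a vertex. A section is a *collider* if it has two flanking edges on the walk, one with an arrowhead at the section and the other either with an arrowhead there or dotted. All other sections, including the first and last, are *non-colliders*.

In a graph without dotted lines, an *anterior path* is a path, possibly of length zero, consisting of lines and forward arrows. Let $\mathrm{An}(U)$ be the set of vertices from which an anterior path leads to $U\cup S$. A section that meets $\mathrm{An}(U)$ lies within it, and $U'\subseteq\mathrm{An}(U)$ implies $\mathrm{An}(U')\subseteq\mathrm{An}(U)$.

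The following argument is standard for acyclic graphs (cf. Richardson and Spirtes (2002) and [LS]), as are its consequences in Lemma 2.2. We give it to show that cycles do no harm.

**Lemma A.1.** Let $G$ have no dotted lines, let $a,b\in V\setminus C$ be distinct, and put $\Omega=\mathrm{An}(\{a,b\}\cup C)$.

(i) Every walk from $a$ to $b$ that is open given $C$ lies in $\Omega$.

(ii) If some walk from $a$ to $b$ has its collider sections in $\Omega$ and its other sections disjoint from $C\cup S$, then some walk from $a$ to $b$ is open given $C$.

**Proof.** (i) An inner non-collider section is flanked by an arrow pointing away from it. Following the walk in that direction, we meet only lines and forward arrows until we reach a collider section or an endpoint. These lie in $\Omega$.

(ii) Put $Z=C\cup S$. Choose such a walk with the fewest collider sections disjoint from $Z$, and suppose that $\sigma$ is one of them. Fix $v\in\sigma$ and a shortest anterior path $\pi$ from $v$ to $Z\cup\{a,b\}$. Only its last vertex $z$ can belong to $Z$.

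If $z\in Z$, insert $\pi$ and its reverse at $v$. The section containing $z$ is a collider that meets $Z$. Every other new or altered section is a non-collider that avoids $Z$.

If $z=a$, replace the part of the walk up to $v$ by the reverse of $\pi$. All new or altered sections are non-colliders that avoid $Z$. The case $z=b$ is symmetric.

Each case contradicts the choice of the walk. ∎
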